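\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Pb}{\overline P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\title{The optimal convergence rate of Dual Stochastic Natural Gradient Descent\\
\small{and the limits of its Fisher efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multinomial logistic regression (MLR) is usually fitted with stochastic gradient methods, whose guarantees deteriorate when some classes or feature values are rare. Dual stochastic natural gradient descent (DSNGD) is an inexpensive natural gradient method for MLR due to S\'anchez-L\'opez and Cerquides. They proved that it converges almost surely for a discrete feature. They gave no rate, and they left continuous and mixed features open.

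Let the feature take $m$ values and let there be $s$ classes. With counting estimates as the dual sequence and an explicit learning rate, we prove that (i) the expected excess risk of the last iterate is at most $6ms/(t+1)$, at every time $t$ and for every data distribution. This is minimax optimal up to an absolute factor for $t\geq ms$. We also obtain the exact leading term $m(s-1)/(2t)$, with a finite-time error bound. For general exponential family features we prove that (ii) DSNGD still converges, but that it is Fisher efficient throughout the model only in the discrete case.

The proof of (i) rests on a deterministic inequality which ties the primal sequence to the dual one along every sequence of observations. The negative part of (ii) comes from comparing the joint and conditional Fisher matrices, and it covers every deterministic Robbins--Monro learning rate.
\end{abstract}

\section{Introduction}

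Multinomial logistic regression (MLR) predicts a class $y\in\{1,\dots,s\}$ from a feature $x\in\Omega$ through a conditional distribution $P_\eta(y\mid x)$, $\eta\in\R^k$. The data follow an unknown distribution $\Pb$. The log-loss, the risk and the excess risk are
\begin{gather*}
l(\eta,x,y)=-\log P_\eta(y\mid x),\qquad \LL(\eta)=\E_{\Pb}\,l(\eta,x,y),\\
\Ex(\eta)=\LL(\eta)-\inf\LL .
\end{gather*}
When observations $(x_t,y_t)$, $t=0,1,\dots$, arrive one at a time, the usual algorithms take the form
\begin{equation}\label{eq:precond}
\eta_{t+1}=\eta_t-\gamma_tB_t\nabla l(\eta_t,x_t,y_t),
\end{equation}
where the learning rates $\gamma_t>0$ are deterministic and satisfy
\begin{equation}\label{eq:RM}
\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty .
\end{equation}
Stochastic gradient descent (SGD) takes $B_t=I$. Amari's natural gradient method \cite{amari} takes the inverse Fisher matrix at $\eta_t$. Its appeal is Fisher efficiency: when it converges, it is asymptotically as accurate as maximum likelihood. However, its steps are expensive and it can be unstable.

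S\'anchez-L\'opez and Cerquides \cite{dsngd} proposed dual stochastic natural gradient descent (DSNGD) as a remedy. It uses the geometry of the joint distribution of $(x,y)$, evaluated along an auxiliary sequence in the dual coordinates. Their main theorem is that DSNGD converges almost surely when $\Omega=\{1,\dots,m\}$. Two questions remain.

\begin{enumerate}
\item[i)] How fast does DSNGD converge? SGD converges too, so convergence alone shows no benefit from the natural gradient.
\item[ii)] What happens when the features are continuous or mixed?
\end{enumerate}

The aim of this paper is to answer both. Our main result, Theorem~\ref{thm:main}, concerns question i). With add-one estimates as the dual sequence, $\gamma_t=1/(t+ms)$ and $\eta_0=0$, it gives
\[
\E\,\Ex(\eta_t)\leq\frac{6ms}{t+1}\qquad\text{for all }t\geq0\text{ and all }\Pb .
\]
No condition number or logarithm appears. There is no averaging or projection, and $\LL$ need not have a minimizer. No estimator has worst-case expected excess risk below $ms/(6(t+ms))$. By contrast, under \eqref{eq:RM} no iteration \eqref{eq:precond} with bounded $B_t$ reaches even the order $t^{-1/2}$ for all $\Pb$. The theorem also identifies the sharp leading term $m(s-1)/(2t)$, in a form that allows $m$ and $s$ to grow with $t$.

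For question ii), we show that convergence holds for every regular linear exponential family, while Fisher efficiency characterizes the discrete case.

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:dsngd} defines the algorithm. Section~\ref{sec:track} proves the deterministic inequality on which our rates depend. Sections~\ref{sec:rate} and~\ref{sec:general} answer questions i) and ii) respectively. Auxiliary proofs are in the appendices.

\section{Related work}\label{sec:related}

\subsection{Convergence of DSNGD}

The idea of evaluating the Fisher matrix along a separate convergent sequence comes from \cite{csngd}. DSNGD combines it with dual flatness \cite{dsngd}; see also the thesis \cite{thesis}. In the notation of Section~\ref{sec:dsngd}, the result we improve is the following.

\begin{theorem}[Theorem 5 in \cite{dsngd}]\label{thm:old}
Let $\Omega=\{1,\dots,m\}$, with canonical statistics and i.i.d.\ observations. If the dual sequence $\zeta_t$ converges and \eqref{eq:RM} holds, then DSNGD converges to the optimum almost surely.
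\end{theorem}

The statement presupposes that an optimum exists. The conditional model is overparametrized, so we read it as convergence of the risk and of the conditional distributions. Continuous and mixed features are listed as future work in \cite{dsngd}. We know of no earlier convergence rate for DSNGD.

\subsection{Preconditioned stochastic approximation}

Sunehag et al.\ \cite{sunehag} prove convergence of \eqref{eq:precond} when the minimizer is unique and the spectrum of $B_t$ stays in a compact subset of $(0,\infty)$. Leluc and Portier \cite{leluc} relax the spectral condition, and they prove a central limit theorem when $B_t$ converges. Boyer and Godichon-Baggioni \cite{boyer} give an asymptotic analysis of a stochastic Newton method for MLR, which updates a $k\times k$ matrix. Averaging the iterates is another route to asymptotic efficiency \cite{polyak,anhuo}.

Fast finite-time rates in this literature depend on curvature. Bach's $O(1/t)$ bound for averaged SGD \cite{bach} involves the smallest eigenvalue of the Hessian at the optimum. The bounds of Godichon-Baggioni and Tarrago \cite{tarrago} for random preconditioners assume a form of strong convexity. In discrete MLR the curvature degenerates as cells $(x,y)$ become rare, so these bounds are not uniform in $\Pb$.

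We use one classical tool from this theory, in Section~\ref{sec:general} only.

\begin{theorem}[Robbins--Siegmund \cite{rs}]\label{thm:rs}
Let $U_t,b_t,c_t\geq0$ be adapted to a filtration $(\F_t)$, with $\E[U_{t+1}\mid\F_t]\leq U_t+b_t-c_t$. Almost surely on the event $\sum_tb_t<\infty$, the sequence $U_t$ has a finite limit and $\sum_tc_t<\infty$.
\end{theorem}

\subsection{Natural gradient in exponential families}

For maximum likelihood in the \emph{expectation} parameters, natural gradient descent with rate $1/t$ computes a running mean. This well known fact, related to the duality with mirror descent \cite{raskutti}, motivates our learning rate. DSNGD moves in the \emph{natural} parameters, where the identity fails, and our work consists in controlling the discrepancy.

Rates of order $1/t$ are known for natural gradient variational inference \cite{wu,guilmeau}, which has a different objective. The comparison of conditional and joint Fisher information in Section~\ref{sec:general} goes back to Efron \cite{efron}, who made it for Gaussian features.

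\subsection{Estimation of discrete distributions}

The statistical rates in this paper are classical. The minimax Kullback--Leibler risk on $s$ symbols is asymptotic to $(s-1)/(2t)$ \cite{braess}. The add-one estimator has risk at most $(s-1)/(t+1)$, by a standard argument that we repeat in \eqref{eq:laplace}. See \cite{mourtada} for its history and for deviation bounds, and \cite{conditional} for conditional distributions. What we add is that the DSNGD iterates attain the minimax order uniformly, and the efficient constant at every positive $\Pb$.

\section{Dual Stochastic Natural Gradient Descent}\label{sec:dsngd}

\subsection{The joint model}

Let $s\geq2$, let $\nu$ be a $\sigma$-finite measure on $\Omega$, and let $T:\Omega\to\R^d$ be a statistic. We assume that the linear exponential family of $T$ is minimal and regular. That is, no nonzero affine function of $T$ vanishes $\nu$-a.e., and $\Theta=\{b:\int e^{T^\top b}d\nu<\infty\}$ is open and nonempty.

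Put $k=s-1+sd$ and $\eta=(\alpha_1,\dots,\alpha_{s-1},\beta_1,\dots,\beta_s)\in\R^k$. Define $\phi(x,y)\in\R^k$ by
\[
\eta^\top\phi(x,y)=\alpha_y+T(x)^\top\beta_y,\qquad \alpha_s=0 .
\]
For every $\eta\in\R^k$, the MLR model is $P_\eta(y\mid x)\propto e^{\eta^\top\phi(x,y)}$. For $\eta$ in $U=\R^{s-1}\times\Theta^s$, this is the conditional distribution of the joint density
\[
P_\eta(x,y)=\exp\big(\eta^\top\phi(x,y)-F(\eta)\big).
\]
The dual coordinates of $\zeta\in U$ are $\zeta^*=\nabla F(\zeta)=\E_\zeta\phi$. The Fisher matrix $G_\zeta=\nabla^2F(\zeta)=\Cov_\zeta\phi$ is positive definite. All moments of $T$ are finite and continuous on $U$, and $\nabla F$ is a diffeomorphism from $U$ onto the interior of the convex support of $\phi$ \cite{brown}.

\subsection{DSNGD definition}

Let $h(x,\zeta^*)=(\log P_\zeta(x,y))_{y\leq s}$ and $q(x,\eta)=(P_\eta(y\mid x))_{y\leq s}$. Let $e(y)$ be the $y$-th canonical vector of $\R^s$, and let $\F_t$ be generated by the observations before time $t$.

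\begin{definition}[DSNGD \cite{dsngd}]
Given a fixed $\eta_0\in\R^k$ and a dual sequence of $\F_t$-measurable points $\zeta_t\in U$, set
\[
\eta_{t+1}=\eta_t-\gamma_t\nabla h(x_t,\zeta_t^*)\big(q(x_t,\eta_t)-e(y_t)\big),
\]
where the gradient is taken in the dual coordinates.
\end{definition}

By the chain rule, column $y$ of $\nabla h(x,\zeta^*)$ is $G_\zeta^{-1}(\phi(x,y)-\zeta^*)$. The entries of $q-e(y)$ sum to zero, so $\zeta^*$ cancels. Moreover
\begin{equation}\label{eq:grad}
\nabla l(\eta,x,y)=\sum_{y'}P_\eta(y'\mid x)\phi(x,y')-\phi(x,y).
\end{equation}
Hence DSNGD has the form considered in \cite{csngd}:
\begin{equation}\label{eq:cs}
\eta_{t+1}=\eta_t-\gamma_tG_{\zeta_t}^{-1}\nabla l(\eta_t,x_t,y_t).
\end{equation}

\subsection{The discrete case}

The \emph{discrete case} is $\Omega=\{1,\dots,m\}$ with $d=m-1$, as for the canonical statistic in \cite{dsngd}. The joint model then consists of all positive distributions on the $ms$ cells, and $P_\zeta(x,y)$ denotes the probability of a cell. The next proposition is proved in Appendix~\ref{app:update}.

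\begin{proposition}\label{prop:update}
In the discrete case, step $t$ of DSNGD leaves $P_{\eta_t}(\cdot\mid x)$ unchanged for $x\neq x_t$, and
\[
P_{\eta_{t+1}}(y\mid x_t)\propto P_{\eta_t}(y\mid x_t)\,
\exp\Big(\gamma_t\frac{\ind\{y=y_t\}-P_{\eta_t}(y\mid x_t)}{P_{\zeta_t}(x_t,y)}\Big).
\]
\end{proposition}

Let $N_t(x,y)$ count the observations equal to $(x,y)$ before time $t$, and let $N_t(x)=\sum_yN_t(x,y)$. The dual sequence recommended in \cite{dsngd} is the maximum a posteriori (MAP) estimator. We pair it with a matching learning rate.

\begin{definition}[MAP schedule]
The MAP schedule with parameter $a>0$ is
\[
P_{\zeta_t}(x,y)=\frac{N_t(x,y)+a}{t+ams},\qquad \gamma_t=\frac1{t+ams}.
\]
\end{definition}

If one stores the counts and the logits, a step with this schedule costs $O(s)$ operations. We measure the starting point by
\[
R=\max_{x,y,y'}\log\frac{P_{\eta_0}(y\mid x)}{P_{\eta_0}(y'\mid x)} .
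\]

\section{Discrete DSNGD and its dual sequence}\label{sec:track}

In this section the observations are arbitrary and DSNGD follows the MAP schedule. By Proposition~\ref{prop:update}, each feature value can be studied separately. Fix $x$, and let $y^{(1)},y^{(2)},\dots$ be the labels of the successive observations with feature $x$. After $i$ of them, let $q_i$ be the conditional distribution that DSNGD assigns to $x$, and let
\[
n_i(y)=a+\#\{j\leq i:y^{(j)}=y\},\qquad n_i=i+as,\qquad p_i(y)=\frac{n_i(y)}{n_i}.
\]
Thus $p_i$ is the conditional distribution of the dual sequence, and
\begin{equation}\label{eq:local}
q_{i+1}(y)\propto q_i(y)\exp\Big(\frac{\ind\{y^{(i+1)}=y\}-q_i(y)}{n_i(y)}\Big).
\end{equation}

\subsection{Example}

Take $s=2$, $a=1$ and $\eta_0=0$, and let the first label be $1$. The odds of class $1$ become $2$ under $p_1$ and $e$ under $q_1$. So DSNGD overshoots its dual sequence by $1-\log2$ in the log-odds. In general, observing a class with current count $u$ causes an overshoot
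\[
\epsilon(u)=\frac1u-\log\Big(1+\frac1u\Big),\qquad 0<\epsilon(u)\leq\min\Big(\frac1u,\frac1{2u^2}\Big).
\]
A class may first appear very late, so the steps of DSNGD need not be small at large times. However, the overshoots of each class are summable. We show next that they do not accumulate across classes, and that the algorithm gradually forgets them.

\subsection{The tracking inequality}

Define
\[
w_i(y)=\log\frac{q_i(y)}{p_i(y)},\qquad \underline w_i=\min_yw_i(y),\qquad D_i(y)=w_i(y)-\underline w_i .
\]
Since $q_i$ sums to one,
\begin{equation}\label{eq:Z}
Z_i:=e^{-\underline w_i}=\sum_yp_i(y)e^{D_i(y)}\geq1,\qquad |w_i(y)|\leq\max_{y'}D_i(y').
\end{equation}
Put $\epsilon_i(y)=\ind\{y^{(i+1)}=y\}\,\epsilon(n_i(y))$. Let $\tau_j(y)$ be the index of the $j$-th occurrence of label $y$, or $\infty$ if there is none. Finally, let $i_0=0$ if $a\geq1$ and $i_0=\lceil e^{1/a}\rceil$ otherwise, and set
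\[
M=R+\frac{2i_0}a+\sum_{j\geq1}\epsilon(a+j-1).
\]
The constant $M$ does not depend on $s$.

\begin{theorem}\label{thm:track}
For every sequence of labels, $D_i(y)\leq M$ for all $i$ and $y$. Moreover, for $0<\rho\leq1$ and $i\geq i_1\geq i_0$,
\begin{equation}\label{eq:track}
\begin{split}
n_i^\rho D_i(y)\leq{}& n_{i_1}^\rho D_{i_1}(y)+\sum_{j:\,\tau_j(y)\leq i}\epsilon(a+j-1)\,(\tau_j(y)+as)^\rho\\
&+2\sum_{i_1\leq j<i}n_j^{\rho-1}\Big(\rho-\frac1{Z_j}\Big)_+D_j(y).
\end{split}
\end{equation}
The last sum vanishes if $\rho\leq e^{-M}$.
\end{theorem}

\begin{proof}
Let $f_i(w)=w-e^w/n_i$. We have $q_i(y)/n_i(y)=e^{w_i(y)}/n_i$, so \eqref{eq:local} gives
\begin{equation}\label{eq:w}
w_{i+1}(y)=f_i(w_i(y))+\epsilon_i(y)+c_i,
\end{equation}
where $c_i$ does not depend on $y$. Both $e^{w_i(y)}/n_i$ and $\epsilon_i(y)$ lie in $[0,1/a]$. Hence $D_i(y)\leq R+2i/a$ for every $i$.

Now let $i\geq i_0$, so that $n_i\geq2$. We claim that $f_i(w_i(y))\geq f_i(\underline w_i)$ for every $y$. The function $f_i$ increases on $(-\infty,\log n_i]$, so the claim holds if $w_i(y)\leq\log n_i$. This is always the case when $a\geq1$. If $a<1$ and $w_i(y)>\log n_i$, then
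\[
f_i(w_i(y))\geq\log n_i-1/a\geq0\geq f_i(\underline w_i),
\]
because $\underline w_i\leq0$. The claim follows.

Therefore $\underline w_{i+1}\geq f_i(\underline w_i)+c_i$. Subtracting this from \eqref{eq:w},
\begin{equation}\label{eq:onestep}
\begin{split}
D_{i+1}(y)&\leq D_i(y)-\frac{e^{D_i(y)}-1}{n_iZ_i}+\epsilon_i(y)\\
&\leq\Big(1-\frac1{n_iZ_i}\Big)D_i(y)+\epsilon_i(y).
\end{split}
\end{equation}
The term $\epsilon_i(y)$ equals $\epsilon(a+j-1)$ if $i+1=\tau_j(y)$, and is zero at all other times. Summing gives $D_i(y)\leq M$, and then $Z_i\leq e^M$ by \eqref{eq:Z}.

By convexity, $1-\rho/n_i\leq(1+1/n_i)^{-\rho}$. Hence
\[
n_{i+1}^\rho\Big(1-\frac1{n_iZ_i}\Big)\leq n_i^\rho+2n_i^{\rho-1}\Big(\rho-\frac1{Z_i}\Big)_+ .
\]
Multiply \eqref{eq:onestep} by $n_{i+1}^\rho$ and sum to obtain \eqref{eq:track}.
\end{proof}

\section{Discrete DSNGD convergence rate}\label{sec:rate}

\subsection{Proving the finite-time bounds}

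We can now state the main result.

\begin{theorem}\label{thm:main}
Run discrete DSNGD with the MAP schedule on i.i.d.\ observations from an arbitrary distribution $\Pb$. The following hold for all $m\geq1$, $s\geq2$ and $t\geq0$.
\begin{enumerate}
\item[(a)] If $a=1$ and $\eta_0=0$, then
\[
\E\,\Ex(\eta_t)\leq\frac{6ms}{t+1}.
\]
\item[(b)] For every $a>0$, every $\eta_0$ and every $0<\delta<1/2$,
\[
\Big|\E\,\Ex(\eta_t)-\frac{m(s-1)}{2(t+1)}\Big|\leq\frac C{t+1}\sum_{x,y}\big(1+t\Pb(x,y)\big)^{-\delta},
\]
where $C$ depends only on $a$, $R$ and $\delta$.
\end{enumerate}
\end{theorem}

The sum in (b) is at most $ms$. So the uniform order $ms/t$ holds for every prior weight and every starting point. The sum is $o(ms)$ whenever the expected counts $t\Pb(x,y)$ tend to infinity uniformly outside a vanishing fraction of the cells. For instance, suppose that all cell probabilities are comparable. Then $\E\,\Ex(\eta_t)\sim m(s-1)/(2t)$ in the whole range $ms=o(t)$.

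Part (b) uses the following estimate for a single feature value, proved in Appendix~\ref{app:local}.

\begin{proposition}\label{prop:local}
Let the labels in \eqref{eq:local} be i.i.d.\ with law $p$, and let $0<\delta<1/2$. There is $C=C(a,R,\delta)$ such that, for all $i\geq0$,
\[
\Big|(i+1)\,\E\KL(p\|q_i)-\frac{s-1}2\Big|\leq C\sum_y\big(1+(i+1)p(y)\big)^{-\delta}.
\]
\end{proposition}

We write $\|\cdot\|_\kappa$ for the $L^\kappa$ norm of a random variable. For $N\sim\Bin(i,u)$, shifting the index in the binomial sum gives the standard bounds
\begin{equation}\label{eq:inv}
\E\frac1{N+1}\leq\frac1{(i+1)u},\qquad \E\frac1{(N+1)(N+2)}\leq\frac1{(i+1)^2u^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction to one feature value.} The model approximates every conditional distribution, so
\begin{equation}\label{eq:excess}
\Ex(\eta)=\sum_x\Pb(x)\KL\big(\Pb(\cdot\mid x)\,\|\,P_\eta(\cdot\mid x)\big).
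\end{equation}
If $\Pb(x)=0$, choose $\Pb(\cdot\mid x)$ arbitrarily. Given all the features, the labels attached to $x$ are i.i.d.\ with law $p=\Pb(\cdot\mid x)$. Put $r_x(i)=\E\KL(p\|q_i)$, and let $V_x\sim\Bin(t+1,\Pb(x))$. Since
\[
\Pb(x)\Pr(N_t(x)=i)=\frac{i+1}{t+1}\Pr(V_x=i+1),
\]
we have
\begin{equation}\label{eq:reduce}
(t+1)\,\E\,\Ex(\eta_t)=\sum_x\E\big[V_x\,r_x(V_x-1)\big],
\end{equation}
where the bracket is zero if $V_x=0$.

\emph{Part (a).} By \eqref{eq:reduce}, it suffices to show that $(i+1)r_x(i)\leq6s$. For the dual sequence, $\log u\leq u-1$ and \eqref{eq:inv} give
\begin{equation}\label{eq:laplace}
\E\KL(p\|p_i)\leq\sum_yp(y)^2\,\E\frac{n_i}{n_i(y)}-1\leq\frac{s-1}{i+1}.
\end{equation}

Here $i_0=R=0$, and $M=\sum_j\epsilon(j)=0.577\ldots$ is Euler's constant. Since $M<\log2$, we may take $\rho=1/2$ and $i_1=0$ in Theorem~\ref{thm:track}, with no last sum:
\[
\sqrt{n_i}\,D_i(y)\leq\sum_{j:\,\tau_j(y)\leq i}\epsilon(j)\sqrt{\tau_j(y)+s}.
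\]
For $p(y)>0$ put $b(y)=s+1/p(y)$. Then $\E(\tau_j(y)+s)\leq jb(y)$. Minkowski's inequality gives $\|D_i(y)\|_2\leq K\sqrt{b(y)/n_i}$, where
\[
K=\sum_j\sqrt j\,\epsilon(j)\leq1-\log2+\frac12\sum_{j\geq2}j^{-3/2}<1.114 .
\]
As $\sum_{p(y)>0}p(y)b(y)\leq2s$, we obtain
\begin{equation}\label{eq:D2}
\sum_yp(y)\,\E D_i(y)^2\leq\frac{2.5\,s}{n_i}.
\end{equation}

We now compare the two risks, omitting the argument $y$ inside sums. By \eqref{eq:Z} and $\log Z_i\leq Z_i-1$,
\begin{equation}\label{eq:compare}
\begin{split}
\KL(p\|q_i)-\KL(p\|p_i)&=\log Z_i-\sum_ypD_i\\
&\leq\sum_y(p_i-p)(e^{D_i}-1)+\sum_yp\,(e^{D_i}-1-D_i).
\end{split}
\end{equation}
For $0\leq D\leq\log2$ we have $e^D-1\leq\min(1,1.45D)$ and $e^D-1-D\leq0.64D^2$. Also, with $N=n_i(y)-1\sim\Bin(i,p(y))$,
\[
p_i(y)-p(y)\leq\frac{1+|N-ip(y)|}{n_i},\qquad \|N-ip(y)\|_2\leq\sqrt{n_ip(y)} .
\]
By Cauchy--Schwarz and \eqref{eq:D2}, the expectation of \eqref{eq:compare} is at most
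\begin{multline*}
\frac s{n_i}+1.45\sum_y\sqrt{\frac{p(y)}{n_i}}\,\|D_i(y)\|_2+0.64\cdot\frac{2.5\,s}{n_i}\\
\leq\big(1+1.45\sqrt{2.5}+1.6\big)\frac s{n_i}\leq\frac{5s}{i+1}.
\end{multline*}
Adding \eqref{eq:laplace} proves (a).

\emph{Part (b).} Proposition~\ref{prop:local} gives
\[
\Big|V_x\,r_x(V_x-1)-\frac{s-1}2\Big|\leq C\sum_y\big(1+V_x\Pb(y\mid x)\big)^{-\delta},
\]
and this also holds for $V_x=0$ if $C\geq1$. We have $1+V_x\Pb(y\mid x)\geq\Pb(y\mid x)(1+V_x)$. So \eqref{eq:inv} yields
\[
\E\frac1{1+V_x\Pb(y\mid x)}\leq\min\Big(1,\frac1{t\Pb(x,y)}\Big)\leq\frac2{1+t\Pb(x,y)} .
\]
Apply Jensen's inequality to $u\mapsto u^\delta$ and sum in \eqref{eq:reduce}.
\end{proof}

\subsection{Optimality}

The next proposition shows that the order $ms/t$ cannot be improved, and that bounded preconditioners cannot reach it under \eqref{eq:RM}. Part (a) is a standard Bayes risk computation. Part (b) is the familiar slow progress of gradient descent on separable data \cite{soudry}. Proofs are in Appendix~\ref{app:lower}.

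\begin{proposition}\label{prop:lower}
Consider the discrete case.
\begin{enumerate}
\item[(a)] Every estimator $\widehat\eta$ based on $t$ i.i.d.\ observations satisfies
\[
\sup_{\Pb}\E\,\Ex(\widehat\eta)\geq\frac{ms}{6(t+ms)} .
\]
\item[(b)] Let $\Pb$ be concentrated on one cell. Every iteration \eqref{eq:precond} with $\sup_t\|B_t\|<\infty$ and $\sum_t\gamma_t^2<\infty$ satisfies $\sqrt t\,\Ex(\eta_t)\to\infty$.
\end{enumerate}
\end{proposition}

Part (b) applies to SGD and to DSNGD with a constant dual sequence. For both, $\E\,\Ex(\eta_t)$ is continuous in $\Pb$ at fixed $t$, so their worst case over strictly positive distributions is equally slow. The MAP schedule escapes the bound because its preconditioner grows in the directions of unobserved cells.

\subsection{Convergence on every sequence}

Theorem~\ref{thm:track} involves no probability. It therefore gives convergence without independence, for example on ergodic data or on repeated passes through a data set. It also yields the exact distance to the maximum likelihood estimator. The proof is in Appendix~\ref{app:sure}.

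\begin{theorem}\label{thm:sure}
Run discrete DSNGD with the MAP schedule, for any $a>0$ and $\eta_0$, on any sequence of observations.
\begin{enumerate}
\item[(a)] If $x$ occurs infinitely often, then $P_{\eta_t}(y\mid x)/P_{\zeta_t}(y\mid x)\to1$ for every $y$. In particular, if $N_t(x,y)/t\to\Pb(x,y)$ for all cells, then $\Ex(\eta_t)\to0$.
\item[(b)] If $N_t(x,y)/t\to\Pb(x,y)>0$ for all cells, then
\[
\frac t{\log t}\Big(P_{\eta_t}(y\mid x)-\frac{N_t(x,y)}{N_t(x)}\Big)\longrightarrow\frac{1-s\Pb(y\mid x)}{2\Pb(x)} .
\]
\item[(c)] If the observations are i.i.d.\ from a positive $\Pb$, then $2t\,\Ex(\eta_t)$ converges in law to $\chi^2_{m(s-1)}$, and almost surely
\[
\limsup_{t\to\infty}\frac{t\,\Ex(\eta_t)}{\log\log t}=1 .
\]
\end{enumerate}
\end{theorem}

The limit law in (c) can also be approached through \eqref{eq:cs} and general central limit theorems such as that of \cite{leluc}. Those theorems give neither (a) and (b) nor Theorem~\ref{thm:main}.

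\section{Continuous and mixed DSNGD}\label{sec:general}

We return to the general model of Section~\ref{sec:dsngd}. It includes normal, Poisson and exponential features, several categorical features, and products of these.

\subsection{Convergence}

The next theorem contains Theorem~\ref{thm:old} and answers the question left open in \cite{dsngd}. Once \eqref{eq:cs} is available the argument is of a standard kind. When a minimizer exists it is essentially that of \cite{sunehag,leluc}. The proof is in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Let the observations be i.i.d.\ from any $\Pb$ with $\E_{\Pb}|T|^2<\infty$. Assume \eqref{eq:RM}, and assume that almost every path of $\zeta_t$ is relatively compact in $U$. Then $\Ex(\eta_t)\to0$ almost surely. If $\LL$ has a minimizer, then also $\dist(\eta_t,\arg\min\LL)\to0$ almost surely.
\end{theorem}

\subsection{Fisher efficiency}

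Now let $\Pb=P_{\overline\eta}$ with $\overline\eta\in U$. It is recommended in \cite{dsngd} to choose $\zeta_t\to\overline\eta$, so that DSNGD benefits from the speed of the natural gradient. By the law of large numbers, this holds for the MAP sequence
\[
\zeta_t^*=\frac{t_0\zeta_0^*+\sum_{i<t}\phi(x_i,y_i)}{t_0+t},\qquad t_0>0 .
\]
We determine when this recommendation leads to efficiency.

The Fisher matrix of the conditional model is
\[
H_{\overline\eta}=\nabla^2\LL(\overline\eta)=\E_{\overline\eta}\Cov_{\overline\eta}(\phi\mid x).
\]
By minimality, its kernel is $\mathcal K=\{\alpha=0,\ \beta_1=\dots=\beta_s\}$. These are the directions that leave the conditional model unchanged. Write $H_{\overline\eta}=\Pi^\top\Pi$, with $\Pi$ of size $(k-d)\times k$. We call DSNGD \emph{Fisher efficient at $\overline\eta$} if
\[
\sqrt t\,\Pi(\eta_t-\overline\eta)\longrightarrow\mathcal N(0,I)\quad\text{in law}.
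\]
This is the limit law of the conditional maximum likelihood estimator. The definition does not depend on the choice of $\Pi$.

By minimality, $T$ takes at least $d+1$ values. If it takes exactly $d+1$ values $\nu$-a.e., then identifying $x$ with $T(x)$ gives the discrete case.

\begin{theorem}\label{thm:eff}
\begin{enumerate}
\item[(a)] If $T$ takes exactly $d+1$ values $\nu$-a.e., then DSNGD with the MAP schedule is Fisher efficient at every $\overline\eta\in U$.
\item[(b)] Otherwise there is a nonempty open set $U_0\subset U$ with the following property. If $\overline\eta\in U_0$ and $\zeta_t\to\overline\eta$ almost surely, then no deterministic learning rates satisfying \eqref{eq:RM} make DSNGD Fisher efficient at $\overline\eta$. When $T$ is bounded, $U\setminus U_0$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

The two ingredients of (b) are proved in Appendices~\ref{app:window} and~\ref{app:spectrum}.

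\begin{proposition}\label{prop:window}
Assume \eqref{eq:RM} and $\zeta_t\to\overline\eta$ almost surely. If DSNGD is Fisher efficient at $\overline\eta$, then all nonzero eigenvalues of $G_{\overline\eta}^{-1}H_{\overline\eta}$ are equal.
\end{proposition}

\begin{proposition}\label{prop:spectrum}
Unless $T$ takes exactly $d+1$ values $\nu$-a.e., there is $\eta\in U$ at which $G_\eta^{-1}H_\eta$ has two distinct nonzero eigenvalues.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(a) The vector $\Pi\eta$ is a linear function of the conditional log-odds. By Theorem~\ref{thm:sure}(b), $\Pi\eta_t$ is almost surely within $O(\log t/t)$ of its value at the empirical conditional frequencies. These frequencies are the maximum likelihood estimator, so the two limit laws coincide.

(b) The matrix $G_\eta^{-1}H_\eta$ has exactly $k-d$ nonzero eigenvalues, all positive. By Cauchy--Schwarz, the continuous function
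\[
\eta\longmapsto(k-d)\tr\big((G_\eta^{-1}H_\eta)^2\big)-\big(\tr G_\eta^{-1}H_\eta\big)^2
\]
vanishes exactly where they are all equal. Let $U_0$ be the open set where it does not vanish. This set is nonempty by Proposition~\ref{prop:spectrum}, and it has the stated property by Proposition~\ref{prop:window}. If $T$ is bounded, then $U=\R^k$ and the function is real analytic, so its zero set has measure zero.
\end{proof}

\section{Conclusion and future work}

Discrete DSNGD was known to converge almost surely. We have shown that, with the MAP schedule, its last iterate has the minimax order $ms/t$ uniformly over all distributions, and the efficient leading constant. Convergence extends to every regular linear exponential family. Efficiency does not: outside the discrete case, one scalar learning rate cannot in general compensate for the difference between the joint and conditional metrics.

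Some questions remain. Our finite-time bounds concern the MAP schedule only, and we do not claim that the constant $6$ is sharp. Theorem~\ref{thm:eff}(b) concerns the last iterate, so it does not exclude efficiency after averaging. Finally, it would be useful to have finite-time bounds for general families in terms of the smallest nonzero eigenvalue of $G^{-1}H$.

\appendix

\section{Proof of Proposition~\ref{prop:update}}\label{app:update}

Let $\mu(x,y)=\ind\{x=x_t\}(\ind\{y=y_t\}-P_{\eta_t}(y\mid x))$. Then $\sum\mu=0$, and $\sum\mu\phi=-\nabla l(\eta_t,x_t,y_t)$ by \eqref{eq:grad}.

The constant function and the $k=ms-1$ coordinates of $\phi$ form a basis of the functions on the cells. The function $f=\mu/P_{\zeta_t}$ has mean zero under $P_{\zeta_t}$. Hence $f=v^\top(\phi-\zeta_t^*)$ for some $v\in\R^k$, and
\[
G_{\zeta_t}v=\E_{\zeta_t}[(\phi-\zeta_t^*)f]=\sum\mu\phi=-\nabla l(\eta_t,x_t,y_t).
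\]
By \eqref{eq:cs}, $\eta_{t+1}=\eta_t+\gamma_tv$. So the step adds $\gamma_tf$ and a constant to the logits $\eta_t^\top\phi$. \qed

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

In this appendix, constants depend only on $a$, $R$ and the exponents involved. They never depend on $s$, $p$ or $i$. We use the standard moment bounds $\|N\|_\kappa\leq C(1+\E N)$ and $\|N-\E N\|_\kappa\leq C(1+\E N)^{1/2}$ for a binomial variable $N$. Put
\[
b(y)=s+\frac1{p(y)}\in(s,\infty],\qquad \omega_i(y)=\min\Big(1,\frac{b(y)}{n_i}\Big).
\]

\paragraph{Step 1: moments of $D_i$.}
Call $\theta\in(0,1)$ \emph{admissible} if, for every $\kappa\geq1$,
\begin{equation}\label{eq:adm}
\|D_i(y)\|_\kappa\leq C\,\omega_i(y)^\theta\qquad\text{for all }i,y .
\end{equation}
We show that every $\theta\in(0,1)$ is admissible. Since $D_i\leq M$ and $n_{i_0}\leq Cs$, the bound is trivial if $p(y)=0$ or $i\leq i_0$. In the remaining cases it suffices to prove $n_i^\theta\|D_i(y)\|_\kappa\leq Cb(y)^\theta$.

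The time $\tau_j(y)$ is a sum of $j$ geometric variables of mean $1/p(y)$. So $\|\tau_j(y)+as\|_\kappa\leq Cjb(y)$. For $\rho<1$ the series $\sum_jj^\rho\epsilon(a+j-1)$ converges. Hence the first two terms on the right of \eqref{eq:track}, with $i_1=i_0$, have $L^\kappa$ norm at most $Cb(y)^\rho$. In particular, $e^{-M}$ is admissible.

Suppose now that $\theta$ is admissible. By \eqref{eq:Z}, $Z_j-1\leq C\sum_yp_j(y)D_j(y)$. Also $\|p_j(y)\|_{4\kappa}\leq C(p(y)+1/n_j)$. H\"older's inequality, followed by Jensen's inequality and $\sum_{p(y)>0}p(y)b(y)\leq2s$, gives
\[
\|Z_j-1\|_{2\kappa}\leq\frac{Cs}{n_j}+C\sum_{p(y)>0}p(y)\Big(\frac{b(y)}{n_j}\Big)^\theta\leq C\Big(\frac s{n_j}\Big)^\theta .
\]
Here we used $s/n_j\leq1/a$. Since also $Z_j\leq e^M$ and $s\leq b(y)$, we get $\|Z_j-1\|_{2\kappa}\leq C\omega_j(y)^\theta$ for every $y$.

Let $0<\rho<\min(1,2\theta)$. As $(\rho-1/Z_j)_+\leq Z_j-1$, the last term of \eqref{eq:track} has $L^\kappa$ norm at most
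\[
C\sum_{j\geq i_0}n_j^{\rho-1}\omega_j(y)^{2\theta}\leq C\int_0^\infty u^{\rho-1}\min\Big(1,\frac{b(y)}u\Big)^{2\theta}du\leq Cb(y)^\rho .
\]
So $\rho$ is admissible. Starting from $e^{-M}$, finitely many repetitions reach any exponent below $1$.

\paragraph{Step 2: comparing the risks of $q_i$ and $p_i$.}
Put $v=i+1$ and $W=\sum_y(1+vp(y))^{-\delta}$. By convexity,
\begin{equation}\label{eq:W}
W\geq s\,(1+v/s)^{-\delta}.
\end{equation}
Note also that $n_i\geq(v+s)/C$.

Inequality \eqref{eq:compare} holds for every $a$ and $\eta_0$. In the other direction, Jensen's inequality gives $\log Z_i\geq\sum_yp_iD_i$. Since $0\leq D_i\leq M$, it follows that
\[
|\KL(p\|q_i)-\KL(p\|p_i)|\leq C\sum_y\big(|p_i-p|\,D_i+pD_i^2\big).
\]
We have $\|p_i-p\|_2\leq\sqrt{p/n_i}+a(1+sp)/n_i$ and $p\,\omega_i\leq(1+sp)/n_i$. Use \eqref{eq:adm} with $\kappa=2$ and $\theta=\frac12+\delta$. The expectation of the term of class $y$ is then at most a constant times
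\[
\sqrt{\frac p{n_i}}\,\omega_i^{1/2+\delta}+\frac{1+sp}{n_i}\,\omega_i^{1/2+\delta}+p\,\omega_i^{1+2\delta}\leq3\,\frac{1+sp}{n_i}\,\omega_i^\delta .
\]
If $p(y)\leq1/s$, then $1+sp(y)\leq2$ and $\omega_i(y)\leq C/(1+vp(y))$. If $p(y)>1/s$, then $\omega_i(y)\leq C/(1+v/s)$. Since $\sum_y(1+sp(y))=2s$, inequality \eqref{eq:W} gives $\sum_y(1+sp)\omega_i^\delta\leq CW$. Therefore
\begin{equation}\label{eq:step2}
v\,\E|\KL(p\|q_i)-\KL(p\|p_i)|\leq CW .
\end{equation}

\paragraph{Step 3: the risk of $p_i$.}
With $u_y=vp(y)$,
\begin{equation}\label{eq:split}
v\KL(p\|p_i)=v\log\Big(1+\frac{as-1}v\Big)+\sum_yu_y\log\frac{u_y}{n_i(y)} .
\end{equation}
We have $(as-1)/v\geq\min(0,2a-1)>-1$. So the first term is $as-1+O(\min(s,s^2/v))$, which is $as-1+O(W)$ by \eqref{eq:W}. We claim that
\begin{equation}\label{eq:cell}
\E\Big[u_y\log\frac{u_y}{n_i(y)}\Big]=\frac12-a+\frac{p(y)}2+O\big((1+u_y)^{-1/2}\big).
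\end{equation}
If $u_y<1$, the left side is bounded, because $n_i(y)\geq a$ and $\E n_i(y)\leq a+1$. The claim follows in this case.

If $u_y\geq1$, put $\xi=n_i(y)/u_y-1$. The binomial moments and \eqref{eq:inv} give
\begin{gather*}
\E\xi=\frac{a-p(y)}{u_y},\qquad \E\xi^2=\frac{1-p(y)}{u_y}+O(u_y^{-2}),\\
\E\xi^6\leq Cu_y^{-3},\qquad \E(1+\xi)^{-2}\leq C .
\end{gather*}
Furthermore,
\[
\Big|\log(1+\xi)-\xi+\frac{\xi^2}2\Big|=\Big|\int_0^\xi\frac{z^2}{1+z}\,dz\Big|\leq|\xi|^3\max\Big(1,\frac1{1+\xi}\Big).
\]
By Cauchy--Schwarz, this remainder has expectation $O(u_y^{-3/2})$. The left side of \eqref{eq:cell} is $-u_y\E\log(1+\xi)$, so the claim follows.

Summing in \eqref{eq:split},
\[
v\,\E\KL(p\|p_i)=as-1+\frac s2-as+\frac12+O(W)=\frac{s-1}2+O(W).
\]
Together with \eqref{eq:step2}, this proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(a) Take $\Pb(x)=1/m$, and draw the distributions $\Pb(\cdot\mid x)$ independently and uniformly from the simplex. Given the data, $p=\Pb(\cdot\mid x)$ is Dirichlet with parameters $n(y)=N_t(x,y)+1$, whose sum is $n=N_t(x)+s$. The posterior expectation of $\KL(p\|q)$ is smallest at $q(y)=n(y)/n$.

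Let $\psi$ be the digamma function. The posterior mean of $p(y)\log p(y)$ is $\frac{n(y)}n(\psi(n(y)+1)-\psi(n+1))$. So the smallest posterior risk equals
\[
\frac1n\Big(\sum_yg(n(y))-g(n)\Big),\qquad g(u)=u\big(\psi(u+1)-\log u\big).
\]
The classical bounds $\frac12-\frac1{12u}<g(u)<\frac12$ show that this is at least $(5s/12-1/2)/n\geq s/(6n)$. Average over $x$ as in \eqref{eq:excess}. The average of $n$ is $t/m+s$, so Jensen's inequality bounds the Bayes risk below by $ms/(6(t+ms))$.

(b) Let $(x,y)$ be the cell, and let $o_t=P_{\eta_t}(y\mid x)/(1-P_{\eta_t}(y\mid x))$. The log-odds are Lipschitz in $\eta$, and $|\nabla l(\eta_t,x,y)|\leq C/(1+o_t)$ by \eqref{eq:grad}. Since $B_t$ and $\gamma_t$ are bounded,
\[
o_{t+1}\leq o_t\exp\Big(\frac{C'\gamma_t}{1+o_t}\Big)\leq o_t+C''\gamma_t .
\]
Square summability gives $t^{-1/2}\sum_{i<t}\gamma_i\to0$, so $o_t/\sqrt t\to0$. Finally, $\Ex(\eta_t)=\log(1+1/o_t)\geq1/(1+o_t)$. \qed

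\section{Proof of Theorem~\ref{thm:sure}}\label{app:sure}

(a) Take $\rho=e^{-M}$ and $i_1=i_0$ in \eqref{eq:track}, and divide by $n_i^\rho$. The $j$-th term of the remaining sum is at most $\epsilon(a+j-1)$, and it tends to zero as $i\to\infty$. By dominated convergence, $D_i(y)\to0$. Then $w_i(y)\to0$ by \eqref{eq:Z}, which is the first claim. The second follows from \eqref{eq:excess}.

(b) Fix $x$ and put $p=\Pb(\cdot\mid x)$, so that $\tau_j(y)\sim j/p(y)$. By (a), there is $i_1\geq i_0$ such that $Z_j\leq4/3$ for $j\geq i_1$. Take $\rho=3/4$ in \eqref{eq:track}. The last sum vanishes and the first is bounded, so $w_i(y)=O(i^{-3/4})$.

For two classes put $\Delta_i=w_i(y)-w_i(y')$. Expanding the exponential in \eqref{eq:w} gives
\[
n_i\Delta_{i+1}=n_{i-1}\Delta_i+n_i\big(\epsilon_i(y)-\epsilon_i(y')\big)+O(i^{-3/2}).
\]
Since $\epsilon(u)\sim1/(2u^2)$,
\[
\sum_{j<i}n_j\epsilon_j(y)=\sum_{j:\,\tau_j(y)\leq i}(\tau_j(y)-1+as)\,\epsilon(a+j-1)\sim\frac{\log i}{2p(y)} .
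\]
Therefore $i\Delta_i/\log i\to1/(2p(y))-1/(2p(y'))$. From $\sum_{y'}p_i(y')e^{w_i(y')}=1$ we get $\sum_{y'}p_i(y')w_i(y')=O(i^{-3/2})$. Averaging over $y'$ with weights $p_i(y')$ yields
\[
\frac{i\,w_i(y)}{\log i}\to\frac1{2p(y)}-\frac s2,\qquad\text{so}\qquad \frac{i\,(q_i(y)-p_i(y))}{\log i}\to\frac{1-sp(y)}2 .
\]
The empirical frequency differs from $p_i(y)$ by $O(1/i)$. Substitute $i=N_t(x)\sim t\Pb(x)$.

(c) Let $X_t$ be the vector with entries
\[
X_t(x,y)=\frac{N_t(x,y)-N_t(x)\Pb(y\mid x)}{\sqrt{\Pb(x,y)}} .
\]
It is a sum of $t$ bounded, centred i.i.d.\ vectors. Their covariance is block diagonal, with blocks $I-\sqrt p\sqrt p^{\,\top}$ for $p=\Pb(\cdot\mid x)$. This is an orthogonal projection of rank $m(s-1)$. By (b) and the second order expansion of \eqref{eq:excess}, almost surely
\[
\sqrt{2\Ex(\eta_t)}=(1+o(1))\frac{|X_t|}t+O\Big(\frac{\log t}t\Big).
\]
The central limit theorem gives $|X_t|^2/t\to\chi^2_{m(s-1)}$ in law. The law of the iterated logarithm gives $\limsup_t|X_t|^2/(2t\log\log t)=1$. \qed

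\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We have $|\nabla l|\leq C(1+|T|)$ and $\|\nabla^2l\|\leq C(1+|T|^2)$. So $\LL$ is convex with bounded Hessian, and the stochastic gradients have bounded second moment. With $B_t=G_{\zeta_t}^{-1}$, equation \eqref{eq:cs} gives
\[
\E[\LL(\eta_{t+1})\mid\F_t]\leq\LL(\eta_t)-\gamma_t\nabla\LL(\eta_t)^\top B_t\nabla\LL(\eta_t)+C\gamma_t^2\|B_t\|^2 .
\]
On almost every path, the spectrum of $B_t$ stays in a compact subset of $(0,\infty)$. By Theorem~\ref{thm:rs}, almost surely $\LL(\eta_t)$ converges and
\begin{equation}\label{eq:sum}
\sum_t\gamma_t|\nabla\LL(\eta_t)|^2<\infty .
\end{equation}

The series $\sum_t\gamma_tB_t(\nabla l(\eta_t,x_t,y_t)-\nabla\LL(\eta_t))$ converges almost surely. Indeed, for each integer $n$, inserting the factor $\ind\{\|B_t\|\leq n\}$ makes it a martingale bounded in $L^2$. Put $\Gamma_t=1+\sum_{i<t}\gamma_i$. Cauchy--Schwarz and \eqref{eq:sum} now give $|\eta_t|=O(\sqrt{\Gamma_t})$ almost surely.

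Suppose that, on such a path, $\lim_t\LL(\eta_t)>\LL(v)$ for some $v\in\R^k$. By convexity, for large $t$,
\[
|\nabla\LL(\eta_t)|\geq\frac{\LL(\eta_t)-\LL(v)}{|\eta_t-v|}\geq\frac c{\sqrt{\Gamma_t}}
\]
with $c>0$. But $\sum_t\gamma_t/\Gamma_t\geq\sum_t\log(\Gamma_{t+1}/\Gamma_t)=\infty$, which contradicts \eqref{eq:sum}. Hence $\Ex(\eta_t)\to0$.

Finally, consider the subspace of those $v$ for which $v^\top\phi(x,y)$ does not depend on $y$, for $\Pb$-almost every $x$. The risk is invariant along this subspace and strictly convex on its orthogonal complement. If a minimizer exists, it is unique in the complement, and there the sublevel sets of $\LL$ are compact. So the projection of $\eta_t$ onto the complement converges to it. \qed

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

Rotate $\Pi$ so that $\Lambda=\Pi G_{\overline\eta}^{-1}\Pi^\top$ is diagonal. Its diagonal entries are the nonzero eigenvalues of $G_{\overline\eta}^{-1}H_{\overline\eta}$. The loss depends on $\eta$ only through $z=\Pi(\eta-\overline\eta)$. Let $g_i(z)$ be its gradient in $z$ at observation $i$, and let $\overline g(z)=\E g_i(z)$. Then
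\[
z_{i+1}=z_i-\gamma_i\Lambda_ig_i(z_i),\qquad \Lambda_i=\Pi G_{\zeta_i}^{-1}\Pi^\top\to\Lambda,
\]
and $z_i\to0$ almost surely by Theorem~\ref{thm:general}.

The vectors $g_i(0)$ are i.i.d.\ and centred, with covariance $I$ and finite moments. Moreover $|g_i(z)-g_i(0)|\leq C(1+|T(x_i)|^2)|z|$ and $|\overline g(z)-z|\leq C|z|^2$. Write
\[
z_{i+1}=(I-\gamma_i\Lambda)z_i+\gamma_i\big(-\Lambda g_i(0)+\xi_i+\xi_i'\big),
\]
where $\xi_i=\Lambda z_i-\Lambda_i\overline g(z_i)$ and $\xi_i'=\Lambda g_i(0)-\Lambda_i(g_i(z_i)-\overline g(z_i))$. The $\F_i$-measurable variables $\kappa_i=C(\|\Lambda_i-\Lambda\|+\|\Lambda_i\||z_i|)$ tend to zero almost surely. For $C$ large enough,
\[
|\xi_i|\leq\kappa_i|z_i|,\qquad \E[\xi_i'\mid\F_i]=0,\qquad \E[|\xi_i'|^2\mid\F_i]\leq\kappa_i^2 .
\]

\paragraph{Step 1: linearization on a window.}
Let $t'>t$ be the least integer with $\sum_{t\leq i<t'}\gamma_i\geq1$, and put
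\[
\sigma_t^2=\frac1t+\sum_{t\leq i<t'}\gamma_i^2,\qquad \Phi_j=\prod_{t\leq i<j}(I-\gamma_i\Lambda)\quad(t\leq j\leq t').
\]
Since $\gamma_i\to0$, the matrices $\Phi_j$ and $\Phi_j^{-1}$ are uniformly bounded for large $t$, and $\Phi_{t'}\to e^{-\Lambda}$. We have
\[
\Phi_j^{-1}z_j=z_t+\sum_{t\leq i<j}\gamma_i\Phi_{i+1}^{-1}\big(-\Lambda g_i(0)+\xi_i+\xi_i'\big).
\]
We bound the three contributions to the sum, uniformly in $j\leq t'$.
\begin{itemize}
\item The terms $g_i(0)$ contribute $O_P(\sigma_t)$, by Doob's inequality.
\item The terms $\xi_i'$ contribute $o_P(\sigma_t)$. To see this, apply Doob's inequality to $\xi_i'\ind\{\kappa_i\leq\varepsilon\}$, and use $\Pr(\sup_{i\geq t}\kappa_i>\varepsilon)\to0$ for every $\varepsilon>0$.
\item The terms $\xi_i$ contribute $o_P(1)\max_{t\leq i\leq t'}|z_i|$.
\end{itemize}
Efficiency gives $z_t=O_P(\sigma_t)$. Hence $\max_{t\leq i\leq t'}|z_i|=O_P(\sigma_t)$, and the third contribution is $o_P(\sigma_t)$ as well.

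Fix one coordinate, with eigenvalue $\lambda$, and from now on let $z$ and $g$ denote that coordinate. We have shown that
\begin{equation}\label{eq:lin}
z_{t'}=\pi_tz_t-X_t+o_P(\sigma_t),\qquad X_t=\sum_{t\leq i<t'}c_ig_i(0),
\end{equation}
where
\[
\pi_t=\prod_{t\leq i<t'}(1-\lambda\gamma_i)\to e^{-\lambda},\qquad c_i=\lambda\gamma_i\prod_{i<j<t'}(1-\lambda\gamma_j).
\]
The weights satisfy $\sum_ic_i=1-\pi_t$, and $\lambda\pi_t\gamma_i\leq c_i\leq\lambda\gamma_i$ for large $t$.

\paragraph{Step 2: comparing variances.}
The variable $X_t$ is independent of $z_t$, and $X_t/\sigma_t$ has bounded fourth moment. Every subsequence therefore has a further subsequence along which $1/(t\sigma_t^2)$ and $1/(t'\sigma_t^2)$ converge, and $X_t/\sigma_t$ converges in law with convergence of its variance. Both $\sqrt t\,z_t$ and $\sqrt{t'}z_{t'}$ are asymptotically standard normal. Divide \eqref{eq:lin} by $\sigma_t$ and equate the variances of the limit laws. This gives
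\[
\frac1{t'}=\frac{\pi_t^2}t+\sum_ic_i^2+o(\sigma_t^2).
\]
The right side is at least a positive multiple of $\sigma_t^2$, so the error term is $o(1/t')$. By Cauchy--Schwarz, $\sum_ic_i^2\geq(1-\pi_t)^2/(t'-t)$. With $u_t=t/t'$, we obtain
\[
1+o(1)\geq\frac{\pi_t^2}{u_t}+\frac{(1-\pi_t)^2}{1-u_t}=1+\frac{(\pi_t-u_t)^2}{u_t(1-u_t)}\geq1+4(\pi_t-u_t)^2 .
\]
Hence $t/t'\to e^{-\lambda}$. The ratio $t/t'$ does not depend on the coordinate, so all the eigenvalues are equal. \qed

\section{Proof of Proposition~\ref{prop:spectrum}}\label{app:spectrum}

Let $\A$ be the space of affine functions of $T$, modulo $\nu$-null sets. It has dimension $d+1$. Suppose that $\A$ is closed under multiplication. Then every polynomial agrees with an affine function on the support of the image of $\nu$ under $T$. Polynomials interpolate arbitrary values on finite sets, so this support has at most $d+1$ points. That case is excluded. Hence there are $b\in\R^d$ and $g_1\in\A$ with $g_1\,b^\top T\notin\A$.

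Fix $\eta\in U$, and take norms and distances in $L^2(P_\eta)$. For $f=v^\top\phi$,
\[
v^\top H_\eta v=\|f-\E[f\mid x]\|^2,\qquad \min_{v'\in v+\mathcal K}v'^\top G_\eta v'=\dist(f,\A)^2 .
\]
The second identity holds because directions in $\mathcal K$ add linear functions of $T$ to $f$, and the variance disregards constants. By Pythagoras,
\[
\dist(f,\A)^2=\|f-\E[f\mid x]\|^2+\dist(\E[f\mid x],\A)^2 .
\]
Suppose that all nonzero eigenvalues of $G_\eta^{-1}H_\eta$ equal $\lambda$. In a $G_\eta$-orthonormal eigenbasis we see that $v^\top H_\eta v=\lambda\dist(f,\A)^2$. So the ratio
\[
\varrho(f)=\frac{\dist(\E[f\mid x],\A)}{\dist(f,\A)}
\]
equals $\sqrt{1-\lambda}$ for all $f=v^\top\phi\notin\A$. It remains to find $\eta$ at which $\varrho$ is not constant.

Choose $\beta^0\in\Theta$. For small $\varepsilon\geq0$, let $\eta(\varepsilon)\in U$ have $\alpha=0$, $\beta_1=\beta^0+\varepsilon b$ and $\beta_y=\beta^0$ for $y\geq2$. Uniformly in $x$,
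\[
P_{\eta(\varepsilon)}(1\mid x)=\frac1s+\varepsilon\,\frac{s-1}{s^2}\,b^\top T+O(\varepsilon^2|T|^2).
\]
For nonzero $g\in\A$, the function $f_g=\ind\{y=1\}g(x)$ has the form $v^\top\phi$ and is not in $\A$. Its conditional mean is $P_{\eta(\varepsilon)}(1\mid x)g(x)$, and $g/s\in\A$. Moments are continuous in $\eta$, so
\[
\lim_{\varepsilon\downarrow0}\frac{\varrho(f_g)}\varepsilon=\frac{s-1}{s^2}\cdot\frac{\dist(g\,b^\top T,\A)}{\dist(f_g,\A)},
\]
with the distances on the right taken at $\eta(0)$. This limit is zero for $g=1$ and positive for $g=g_1$. Thus $\varrho$ is not constant at $\eta(\varepsilon)$ for small $\varepsilon>0$. \qed

\end{document}
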